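\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\im}{im}

\title{A short proof of Filmus's triviality criteria for promise polymorphisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A multi-sorted polymorphism from a predicate $P$ to a predicate $Q$ is box-trivial if it is a dictator taken from a prescribed family $\Phi$, or if its output lies in $Q$ whatever the inputs are. For input alphabets with at least two symbols each and $P$ with full projections, Filmus proved that box-triviality in arity~$2$ implies box-triviality in every arity. He also proved that arity~$1$ is enough, apart from two explicit obstructions, when $P \subseteq Q$ have the same alphabets, $Q$ omits some vector, and $\Phi$ is a synchronous family of permutations.

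We derive both theorems from one short induction, which compares the effects of fixing two different arguments of a polymorphism. The proof is self-contained, has no case analysis on the sizes of the alphabets, and does not use full projections.
\end{abstract}

\section{Introduction} \label{sec:introduction}

Why should the polymorphisms of arity $1$ or $2$ decide whether all polymorphisms of a predicate are trivial? Questions of this kind arise in social choice, where Arrow's theorem says that the unanimous polymorphisms of a certain predicate are dictators. Dokow and Holzman~\cite{DH10} characterized the Boolean predicates with this property, and Szegedy and Xu~\cite{SX15} reduced the question over finite alphabets to bounded arity. Mossel~\cite{Mossel12} proved a form of Arrow's theorem without unanimity. For general predicates without unanimity, Filmus~\cite{Filmus26a} gave reductions to arity~$2$ and to arity~$1$, and he refined the latter in~\cite{Filmus26b}.

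The paper~\cite{Filmus26c} extends the two reductions to pairs of predicates. Our purpose is to give a simpler proof of both of its main theorems.

Throughout, $\Sigma = \Sigma_1 \times \cdots \times \Sigma_m$ and $\Delta = \Delta_1 \times \cdots \times \Delta_m$, where $m \ge 1$ and $|\Sigma_i| \ge 2$ for every $i$. The alphabets may be infinite. An \emph{$n$-ary map} is a tuple $f = (f_1,\dots,f_m)$ of functions $f_i\colon \Sigma_i^n \to \Delta_i$. We identify it with the function $f\colon \Sigma^n \to \Delta$ given by
\[
 f(x^{(1)},\dots,x^{(n)})_i = f_i(x^{(1)}_i,\dots,x^{(n)}_i),
\]
whose image is the box $\im f = \im f_1 \times \cdots \times \im f_m$. Thus $f$ has $n$ \emph{arguments}, each with $m$ \emph{coordinates}.

\begin{definition}[Polymorphism]
For predicates $P \subseteq \Sigma$ and $Q \subseteq \Delta$, an $n$-ary map $f$ is a \emph{polymorphism} of $(P,Q)$ if $f(P^n) \subseteq Q$.
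\end{definition}

\begin{definition}[Box-triviality~\cite{Filmus26c}]
Fix a set $\Phi$ of unary maps and an integer $n \ge 1$. We call $(P,Q)$ \emph{$\Phi$-box-trivial for $n$} if each of its $n$-ary polymorphisms $f$ has at least one of two forms:
\begin{description}
\item[Dictator type] $f(x^{(1)},\dots,x^{(n)}) = \phi(x^{(s)})$ on all of $\Sigma^n$, for some $\phi \in \Phi$ and $s \in [n]$.
\item[Box type] $\im f \subseteq Q$.
\end{description}
\end{definition}

The first theorem is the reduction to arity $2$, \cite[Theorem 1.3]{Filmus26c}.

\begin{restatable}{theorem}{thmbinary} \label{thm:binary}
Let $P \subseteq \Sigma$ and $Q \subseteq \Delta$, where every $\Sigma_i$ has at least two symbols, and let $\Phi$ be any set of unary maps. Then $\Phi$-box-triviality of $(P,Q)$ for $n = 2$ is equivalent to $\Phi$-box-triviality for all $n$.
\end{restatable}

The second is the reduction to arity $1$, \cite[Theorem 1.4]{Filmus26c}. A family $\Phi$ is \emph{synchronous} if any two distinct $\phi,\psi \in \Phi$ satisfy $\phi_i \neq \psi_i$ for every $i$.

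\begin{restatable}{theorem}{thmunary} \label{thm:unary}
Let $P \subseteq Q \subsetneq \Sigma = \Delta$, where every $\Sigma_i$ has at least two symbols, and let $\Phi$ be a synchronous family of tuples of permutations. Then $(P,Q)$ is $\Phi$-box-trivial for all $n$ exactly when it is $\Phi$-box-trivial for $n = 1$ and avoids both of these obstructions:
\begin{description}
\item[Unit witness obstruction] For some $k$ with $|\Sigma_k| = 2$ and some $b \in \Sigma_k$, every $w \in \Sigma$ with $w_k = b$ lies in $Q$.
\item[Generalized upset obstruction] All alphabets have size $2$, and some $p \in P$ has the following property: if $q \in Q \setminus \{p\}$, and $w \in \Sigma$ differs from $p$ in every coordinate in which $q$ does, then $w \in Q$.
\end{description}
In particular, neither obstruction can occur when every alphabet has at least three symbols.
\end{restatable}

In~\cite{Filmus26c}, both theorems also assume that $P$ projects onto each $\Sigma_i$. We will not need this assumption.

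\paragraph{The proof}
We single out two configurations, \emph{twins} and \emph{crosses}, whose definitions do not involve $\Phi$. A short induction (Lemma~\ref{lem:induction}) shows that when both are absent, triviality passes from arity~$1$ to all arities. Triviality in arity~$2$ excludes both configurations, which gives Theorem~\ref{thm:binary}. In the setting of Theorem~\ref{thm:unary}, and given triviality in arity~$1$, twins yield a unit witness obstruction, and a cross in the absence of twins yields a generalized upset obstruction.

For comparison, the proof of Theorem~\ref{thm:binary} in~\cite{Filmus26c} encodes the given polymorphism by a specially built binary one, and then aligns the dictators of its restrictions using the connected components of a graph and a second binary polymorphism. The proof of Theorem~\ref{thm:unary} there relies on Theorem~\ref{thm:binary} and on four further lemmas. These separate the cases in which all, none, or some of the restrictions are dictators, treat Boolean and larger alphabets differently, and introduce two more binary polymorphisms. Here the encoding, the graph, and these auxiliary polymorphisms are not needed, and Lemma~\ref{lem:cross} takes the place of \cite[Lemmas 4.1, 4.3 and 4.4]{Filmus26c}.

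\paragraph{Borrowed ideas}
We invoke no earlier result, but several ingredients come from the earlier proofs.
\begin{itemize}
\item Induction by fixing an argument to a member of $P$ is used in~\cite{Filmus26a,Filmus26c}.
\item Selecting values from restrictions of box type, and altering a permutation at one point, are taken from \cite[Lemma 4.2]{Filmus26c}. We use them in the first case of Lemma~\ref{lem:induction} and in Lemma~\ref{lem:twins}. The two-valued function in Lemma~\ref{lem:twins} resembles the one in \cite[Lemma 2.4]{Filmus26b}.
\item The map $g$ in Lemma~\ref{lem:cross} adapts the maps $\eta$ of \cite[Lemmas 4.3 and 4.4]{Filmus26c}; see also \cite[Lemma 3.3]{Filmus26a}. Our use of synchronicity comes from the proof of \cite[Theorem 2.3]{Filmus26b}.
\item The polymorphisms showing that the obstructions prevent triviality are essentially those of~\cite{Filmus26c}.
\end{itemize}
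The new steps are the extraction of a cross in arbitrary arity, the observation that $g$ can be built directly from any cross, and the use of the absence of twins to determine the alphabets. The first of these is in the spirit of a classical fact (see~\cite{Brady22}): a function depending on at least two arguments has a binary restriction depending on both of its arguments.

\paragraph{Paper organization}
Section~\ref{sec:prel} defines twins and crosses and carries out the induction. Theorem~\ref{thm:binary} is deduced in Section~\ref{sec:binary}, and Theorem~\ref{thm:unary} in Section~\ref{sec:unary}.

\section{Preliminary results} \label{sec:prel}

This section contains the induction common to both theorems. Fix $P \subseteq \Sigma$, $Q \subseteq \Delta$ and a set $\Phi$ of unary maps. From now on, ``trivial'' means $\Phi$-box-trivial.

Call a polymorphism \emph{proper} if it is not of box type, that is, if it takes some value outside $Q$. Triviality for $n$ says that the proper $n$-ary polymorphisms are of dictator type. For $n = 1$, it says that they belong to $\Phi$. Two facts follow at once from the definitions:
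\begin{itemize}
\item Fixing some arguments of a polymorphism to members of $P$ leaves a polymorphism in the other arguments, which we call a \emph{restriction}.
\item If $P \neq \emptyset$ then a proper polymorphism is not constant, since it takes values both inside and outside~$Q$.
\end{itemize}

\begin{definition}[Twins and crosses]
Two unary polymorphisms $g,g'$ are \emph{twins} if $g$ is proper and there is exactly one pair $(k,a)$, with $k \in [m]$ and $a \in \Sigma_k$, such that $g_k(a) \neq g'_k(a)$. We do not require $g'$ to be proper.

A \emph{cross} is a binary polymorphism $h$ together with $u,v \in P$ such that $h(u,\cdot)$ and $h(\cdot,v)$ are both proper.
\end{definition}

\begin{lemma} \label{lem:induction}
If $(P,Q)$ is trivial for $n = 1$ and has neither twins nor a cross, then it is trivial for all $n$.
\end{lemma}
\begin{proof}
Let $n \ge 2$, assume triviality for $n-1$, and let $f$ be a proper $n$-ary polymorphism. We must show that $f$ is of dictator type.

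\medskip\noindent\textbf{Case 1: for some argument, fixing it to any member of $P$ gives box type.}
Say this is the first argument. Consider the unary maps $g$ that satisfy
\begin{equation} \label{eq:selection}
 g_i(a) \in \im f_i(a,\cdot) \quad \text{for all } i \in [m] \text{ and } a \in \Sigma_i.
\end{equation}
Each of them is a polymorphism, because $g(x) \in \im f(x,\cdot) \subseteq Q$ for $x \in P$.

Choose $\alpha \in \Sigma$ and $\beta \in \Sigma^{n-1}$ with $f(\alpha,\beta) \notin Q$, and take $g = f(\cdot,\beta)$. This map satisfies~\eqref{eq:selection} and $g(\alpha) \notin Q$, so it is a proper polymorphism, and $g \in \Phi$. If some $f_k(a,\cdot)$ took a value other than $g_k(a)$, then changing $g_k(a)$ to that value would preserve~\eqref{eq:selection} and produce twins. Hence $f(x^{(1)},\dots,x^{(n)}) = g(x^{(1)})$ on all of $\Sigma^n$, as required.

\medskip\noindent\textbf{Case 2: every argument can be fixed to a member of $P$ so as to give a proper restriction.}
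By induction, such restrictions are of dictator type. Fix the first argument to a suitable $u \in P$, and renumber the others so that the resulting dictator is the second argument. Separately, fix the second argument of $f$ to a suitable $v \in P$. We obtain two proper restrictions
\begin{align*}
 f(u,x^{(2)},x^{(3)},\dots,x^{(n)}) &= \phi(x^{(2)}), \\
 f(x^{(1)},v,x^{(3)},\dots,x^{(n)}) &= \psi(x^{(s)}), \qquad s \neq 2.
\end{align*}
If $s \ge 3$, then substituting $x^{(1)} = u$ and $x^{(2)} = v$ gives $\psi(x^{(s)}) = \phi(v)$ for all $x^{(s)} \in \Sigma$. The second restriction is then constant, which is impossible since it is proper. So $s = 1$. Now the binary polymorphism $h(x,y) = f(x,y,u,\dots,u)$ has $h(u,\cdot) = \phi$ and $h(\cdot,v) = \psi$, and both of these take values outside $Q$. This is a cross, so Case~2 does not occur.
\end{proof}

\section{Reduction to binary} \label{sec:binary}

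We are ready to deduce the first theorem.

\thmbinary*

One direction is immediate. For the other, it is enough to verify the hypotheses of Lemma~\ref{lem:induction}.

\begin{lemma} \label{lem:binary}
If $(P,Q)$ is trivial for $n = 2$, then it is trivial for $n = 1$ and has neither twins nor a cross.
\end{lemma}
\begin{proof}
If $g$ is a proper unary polymorphism, then $h(x,y) = g(x)$ is a proper binary one. So $h$ is of dictator type, with some $\phi \in \Phi$, and setting $x = y$ shows that $g = \phi$. This proves triviality for $n = 1$.

If $h,u,v$ form a cross, then $h$ is proper, and so of dictator type. One of the proper polymorphisms $h(u,\cdot),h(\cdot,v)$ is then constant, which is impossible.

Finally, suppose that $g,g'$ are twins differing at $(k,a)$, and put
\[
 h_i(b,c) =
 \begin{cases}
  g'_i(b) & \text{if } b = c, \\
  g_i(b) & \text{if } b \neq c.
 \end{cases}
\]
Since $g_i = g'_i$ for $i \neq k$, we have $h(x,y) \in \{g(x),g'(x)\}$, and so $h$ is a polymorphism. Since all $|\Sigma_i| \ge 2$, we have $\im h \supseteq \im g$, and so $h$ is proper, hence of dictator type. The functions $h_k(b,\cdot)$, for $b \in \Sigma_k$, are therefore either all constant or all equal. However, $h_k(b,\cdot)$ is non-constant for $b = a$ and constant for $b \neq a$, a contradiction.
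\end{proof}

\section{Reduction to unary} \label{sec:unary}

To obtain the second theorem, we match twins and crosses with the two obstructions.

\thmunary*

The hypotheses on $P,Q,\Phi$ in the theorem are in force throughout this section. Since $P \subseteq Q \subsetneq \Sigma$, the identity map $\id$ is a proper polymorphism.

We begin with necessity. By Lemma~\ref{lem:binary}, it suffices to turn each obstruction into twins or a cross.
\begin{description}
\item[Unit witness obstruction] Replace the $k$th component of $\id$ by the constant $b$. All values of the new map lie in $Q$, and since $|\Sigma_k| = 2$, only one entry has changed. So $\id$ and the new map are twins.
\item[Generalized upset obstruction] Name the symbols of each alphabet $0,1$ so that $p = (0,\dots,0)$, and let $h(x,y) = x \lor y$, coordinatewise. For $x,y \in P$, the vector $h(x,y)$ equals $y \in Q$ if $x = p$, and lies in $Q$ by the obstruction if $x \neq p$. So $h$ is a polymorphism, and $h(p,\cdot) = h(\cdot,p) = \id$ makes it a cross.
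\end{description}

Sufficiency takes two lemmas. Both use the following observations.
\begin{itemize}
\item If the value of a permutation $\pi$ of $\Sigma_i$ is changed at a single point $a$, then the image of the new function is exactly $\Sigma_i \setminus \{\pi(a)\}$.
\item Given triviality for $n = 1$, a unary polymorphism with a component that is not a permutation must be of box type.
\end{itemize}

\begin{lemma} \label{lem:twins}
If $(P,Q)$ is trivial for $n = 1$ and has twins, then it has a unit witness obstruction.
\end{lemma}
\begin{proof}
Let $g,g'$ be twins differing at $(k,a)$, and put $c = g_k(a)$. As $g$ is proper, it consists of permutations. Thus $\im g'_k = \Sigma_k \setminus \{c\}$, and $\im g'_i = \Sigma_i$ for $i \neq k$. It follows that $g'$ is of box type, which means that $Q$ contains every $w \in \Sigma$ with $w_k \neq c$.

Pick $b \in \Sigma_k \setminus \{c\}$. Let $e_k$ fix $c$ and send all other symbols to $b$, and let $e_i$ be the identity for $i \neq k$. The map $e$ fixes the vectors whose $k$th coordinate is $c$, and sends all other vectors into $Q$. Hence it is a polymorphism, and it is proper because it fixes every vector outside $Q$. Therefore $e_k$ is a permutation, so $\Sigma_k = \{b,c\}$, and $k,b$ give a unit witness obstruction.
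\end{proof}

\begin{lemma} \label{lem:cross}
If $(P,Q)$ is trivial for $n = 1$ and has a cross but no twins, then it has a generalized upset obstruction.
\end{lemma}
\begin{proof}
Let $h,u,v$ be a cross. The maps $\phi = h(u,\cdot)$ and $\psi = h(\cdot,v)$ belong to $\Phi$. Put $p = h(u,v) = \psi(u)$. We first prove the closure property
\begin{equation} \label{eq:closure}
 \{ w \in \Sigma : w_i \neq p_i \text{ for all } i \text{ such that } q_i \neq p_i \} \subseteq Q
 \qquad \text{for every } q \in Q \setminus \{p\},
\end{equation}
and then show that $p \in P$ and that all alphabets have size $2$.

\medskip\noindent\textbf{The closure property.}
Given $q \in Q \setminus \{p\}$, define
\[
 g_i(a) =
 \begin{cases}
  q_i & \text{if } a = u_i, \\
  \psi_i(a) & \text{if } a \neq u_i.
 \end{cases}
\]
We claim that $g(x) \in Q$ for every $x \in P$. At least one of the following applies to $x$.
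\begin{itemize}
\item $x_i \neq u_i$ for all $i$. Then $g(x) = h(x,v) \in Q$.
\item $h(x,\cdot)$ is of box type. For each $i$ we have $g_i(x_i) \in \im h_i(x_i,\cdot)$: if $x_i = u_i$ then $h_i(x_i,\cdot) = \phi_i$ is onto, and otherwise $g_i(x_i) = h_i(x_i,v_i)$. So $g(x) \in \im h(x,\cdot) \subseteq Q$.
\item $h(x,\cdot) \in \Phi$, and $x_i = u_i$ for some $i$. Then $h(x,\cdot)$ and $h(u,\cdot)$ have the same $i$th component, so they are equal by synchronicity. Evaluating them at $v$ gives $\psi(x) = \psi(u)$. Since $\psi$ is injective, $x = u$, and $g(x) = q \in Q$.
\end{itemize}
Thus $g$ is a polymorphism. The function $g_i$ arises from the permutation $\psi_i$ by replacing the value $p_i$ with $q_i$. Its image is therefore $\Sigma_i$ when $q_i = p_i$, and $\Sigma_i \setminus \{p_i\}$ when $q_i \neq p_i$. The latter happens for some $i$, so $g$ is of box type. The inclusion $\im g \subseteq Q$ is exactly~\eqref{eq:closure}.

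\medskip\noindent\textbf{The base point and the alphabets.}
Fix $k \in [m]$ and $b \in \Sigma_k \setminus \{p_k\}$, and let $a \in \Sigma_k \setminus \{b\}$ be arbitrary. Let $e$ agree with $\id$ except that $e_k(a) = b$. Since there are no twins, $e$ is not a polymorphism, so $e(x) \notin Q$ for some $x \in P$. We must have $x_k = a$, as otherwise $e(x) = x \in Q$. We must also have $x = p$, as otherwise~\eqref{eq:closure} with $q = x$ gives $e(x) \in Q$, because $b \neq p_k$. Hence $p \in P$ and $a = p_k$. Since $a$ was arbitrary, $\Sigma_k = \{p_k,b\}$.
\end{proof}

Now suppose that $(P,Q)$ is trivial for $n = 1$ and avoids both obstructions. It has no twins by Lemma~\ref{lem:twins}, and hence no cross by Lemma~\ref{lem:cross}. By Lemma~\ref{lem:induction} it is trivial for all $n$, and Theorem~\ref{thm:unary} is proved.

\begin{thebibliography}{Fil26c}

\bibitem[Bra22]{Brady22}
Zarathustra Brady.
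\newblock Notes on CSPs and polymorphisms.
\newblock arXiv:2210.07383, 2022.

\bibitem[DH10]{DH10}
Elad Dokow and Ron Holzman.
\newblock Aggregation of binary evaluations.
\newblock \emph{Journal of Economic Theory}, 145:495--511, 2010.

\bibitem[Fil26a]{Filmus26a}
Yuval Filmus.
\newblock Aggregation of evaluations without unanimity.
\newblock Accepted to \emph{SIAM Journal on Discrete Mathematics}. Numbering follows arXiv:2502.20428.

\bibitem[Fil26b]{Filmus26b}
Yuval Filmus.
\newblock Classification aggregation: a quantitative impossibility theorem.
\newblock arXiv:2605.17136, 2026.

\bibitem[Fil26c]{Filmus26c}
Yuval Filmus.
\newblock Triviality of promise polymorphisms.
\newblock arXiv:2607.27057, 2026.

\bibitem[Mos12]{Mossel12}
Elchanan Mossel.
\newblock A quantitative Arrow theorem.
\newblock \emph{Probability Theory and Related Fields}, 154:49--88, 2012.

\bibitem[SX15]{SX15}
Mario Szegedy and Yixin Xu.
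\newblock Impossibility theorems and the universal algebraic toolkit.
\newblock arXiv:1506.01315, 2015.

\end{thebibliography}

\end{document}
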